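# The cost of removing the interpolation peak from quantum linear regression on Haar-random states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares trained on finitely many measurement shots has an error peak at interpolation. Lo Monaco *et al.* established this peak for balanced measurements with order $d^2$ outcomes in dimension $d$, and proposed designing measurements for better generalization. We ask how large a measurement must be to remove the peak. We consider Haar-random pure states, exact labels, isotropically averaged traceless targets, and order $d^2$ shots per state in both training and testing. For every $n$-outcome POVM whose best linear readout explains a fixed fraction of the label variance, every interpolating linear rule reaches, with probability 0.99, an error of at least order $d/\log^5n$ times that of the trivial predictor, provided this ratio is large. This happens at a data-dependent training size. Conversely, we construct POVMs with $\exp(d^{O(1)})$ outcomes for which the entire learning curve of unregularized least squares approaches an explicit decreasing function. Removing the peak by measurement design is therefore possible in this setting, and the number of outcomes required is $\exp(d^{\Theta(1)})$.

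## I. Introduction

In quantum linear regression, a fixed device measures each input state several times, and a linear model is fitted to the outcome frequencies. Lo Monaco *et al.* [1] showed that sampling noise makes this fit unstable when the number of training states matches the number of outcomes. Their theorem assumes bounded frames, comparable noise in all outcome directions, and order $d^2$ outcomes. They attribute this quantum peak to the estimator, and leave open what can be gained by designing the measurement.

A designer has considerable freedom outside those assumptions. Effects can have any rank, and their traces can span many orders of magnitude. The count matrix may then be sparse or rank deficient, and its dimensions no longer locate the interpolation threshold. We ask whether any such measurement gives a learning curve without a peak.

*A lower bound for all measurements —* For Haar-random pure states and order $d^2$ shots, we show that no informative measurement with $\exp(o(d^{1/5}))$ outcomes does. With polynomially many outcomes, the error typically exceeds that of the trivial predictor by a factor of at least $d^{1-o(1)}$ somewhere along the curve. Beyond informativeness, the effects are arbitrary, and so is the choice among interpolating weights.

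*A measurement without a peak —* Some restriction on the number of outcomes is necessary. We attach random classical tags to the outcomes of an ordinary measurement. With $\exp(d^{O(1)})$ tags, the learning curve becomes asymptotically monotone, and the limiting accuracy is asymptotically unchanged. This holds for all training sizes at once, including those beyond the number of outcomes.

*Earlier lower bounds —* Holzmüller [2], building on Mourtada [3], bounded the expected ridgeless risk from below for general features; see also Muthukumar *et al.* [4]. Holzmüller's theorem assumes label noise and a feature matrix that almost surely has full rank. He shows that it fails for one-hot features, which are single-shot records. Measurement counts never satisfy the rank assumption, since two records can coincide. Our bound treats these discrete features with exact labels, and holds for typical training runs.

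*Earlier ways of changing the peak —* Meyer *et al.* [5] study how circuit design and shot budgets shape double descent in quantum extreme learning machines. Zero patterns [6] and sparse power-law features [7] can move peaks, and the former can multiply them. Peaks can be suppressed by changing the estimator, through tuned ridge [8] or ensembles with different interpolation thresholds [9]. Our construction also spreads out the threshold, but does so within one unregularized fit. It draws on the regularizing effect of many weak features [10], and on the use of degree distributions to control successive elimination in erasure codes [11].

Section II defines the prediction error. Section III presents the lower bound and Section IV the construction. The main text gives informal statements, and the Supplemental Material contains the precise versions and complete proofs.

## II. Measurement records and prediction error

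*Records and labels —* Let $(\mu_a)_{a=1}^n$ be a POVM on $\mathbb C^d$ with nonzero effects. Write $p_a(\rho)=\operatorname{Tr}(\mu_a\rho)$ and $\bar p_a=\operatorname{Tr}(\mu_a)/d$. All training and test states are independent Haar-random pure states. Measuring a state $N$ times gives shots $a_1,\dots,a_N$ and the *record* $x=\sum_te_{a_t}\in\mathbb R^n$.

We treat all traceless targets together through the label

$$y=\sqrt{d/(d-1)}\,(\rho-I/d),$$

a unit vector in the Hilbert–Schmidt space of traceless Hermitian operators. A readout $W$ assigns a vector $W_a$ in this space to each outcome and predicts $Wx=\sum_ax_aW_a$. Taking inner products with a target observable gives its scalar readout. We write $\hat W^{(m)}$ for the minimum-norm least-squares fit to the first $m$ training pairs.

*Normalized error —* Define

$$\mathcal R(W)=\mathbb E\|Wx-y\|^2,\qquad \phi=\min_W\mathcal R(W).$$

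In the notation of Ref. [1], $\mathcal R=d(d+1)\,\mathrm{MSE}_{N,N}/(d\Delta_{\mathcal O}^2)$ for isotropic traceless targets. The trivial predictor has $\mathcal R=1$, and $1-\phi$ is the fraction of variance that a linear readout can explain.

With $\|W\|_{\bar p}^2=\sum_a\bar p_a\|W_a\|^2$, the mean squared prediction is

$$Q(W)=\mathbb E\|Wx\|^2=N\|W\|_{\bar p}^2+N(N-1)\,\mathbb E\|Wp(\rho)\|^2.\tag{1}$$

Hence $N\|W\|_{\bar p}^2\le Q(W)\le N^2\|W\|_{\bar p}^2$. The triangle inequality gives $|\sqrt{\mathcal R}-\sqrt Q|\le1$.

*Interpolating rules —* An interpolating rule computes a readout $W^{(m)}$ from the first $m$ training pairs, and fits them exactly whenever their records are linearly independent. It may use complete knowledge of the POVM. Minimum-norm least squares is one example.

## III. Lower bound for arbitrary measurements

**Theorem 1 (Unavoidable peak, informal).** *Fix $\alpha,\beta>0$ and let $N=\lceil\alpha d^2\rceil$. Take any $n$-outcome POVM with $\phi\le1-\beta$, and any interpolating rule. If $d/\log^5n$ is sufficiently large, then with probability at least $0.99$ over the Haar training states and their records,*

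$$\max_{m\le n}\mathcal R(W^{(m)})\ge c_{\alpha,\beta}\,\frac{d}{\log^5n}.$$

Theorem B1 gives a nonasymptotic version for general $d$ and $N$.

*The first linear dependency —* Consider the first relation $\sum_i\lambda_ix_i=0$ among the training records, with $\|\lambda\|=1$. An informative record contains order $d^2$ distinct outcomes. This forces the relation to involve at least order $d^2/\log n$ records.

*The quantum contribution —* The labels do not obey the same relation. No measurement of $N$ copies locates a Haar-random state to squared error much below $d/(N+d)$ [12]. Thus $\|\sum_i\lambda_iy_i\|^2$ is at least of order $1/d$. Every interpolant then has squared error at least of order $d/\log n$ on the record that completes the relation.

A classical system in a pure state has no such uncertainty. When it is read in its own basis, least squares predicts each previously seen state exactly, and there is no peak.

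*From one record to the test error —* The completing record may be very atypical, so its error need not reflect the test error. The main step of the proof shows that passing from one to the other costs only a power of $\log n$.

*Scope —* Theorem 1 concerns the total error, at a training size that depends on the data. It complements Theorem 3 of Ref. [1], which isolates the test variance at a fixed training size and allows other training ensembles, but restricts the measurement and gives no rate.

## IV. A measurement without a peak

### A. Construction and learning curve

Start from a POVM $(\nu_b)_{b=1}^B$ with $B\le N^2$ that is *balanced*, meaning $1/(2B)\le\operatorname{Tr}(\nu_b)/d\le2/B$. Put

$$\Lambda=N^{30},\qquad R=N^{60N},\qquad\epsilon=(1-N^{-2})/\Lambda.$$

The tagged POVM has effects

$$\mu_0=N^{-2}I,\qquad \mu_{\ell,b,t}=\epsilon R^{-\ell-2}\nu_b\quad(1\le\ell\le\Lambda,\ 1\le t\le R^{\ell+2}).\tag{2}$$

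One measures $\nu$ and erases the result with probability $N^{-2}$. Otherwise one appends a uniform level $\ell$ and a uniform tag $t$. For large $N$, the number of outcomes satisfies $\log n\le N^{32}$.

Let $W^*$ be the optimal readout for $\nu$, with error $\phi_\nu$. Let $v_1,v_2\ge0$ be the two terms of Eq. (1) for $W^*$. Optimality gives $\mathbb E\langle W^*x,y\rangle=v_1+v_2=1-\phi_\nu$. Applying $W^*$ after keeping each shot independently with probability $f$ therefore gives error

$$\Phi(f)=\phi_\nu+v_1(1-f)+v_2(1-f)^2.\tag{3}$$

**Theorem 2 (Monotone limiting curve, informal).** *Let $N\to\infty$ with $d\le N$. For the POVM (2) and Haar states, with probability tending to one, minimum-norm least squares satisfies*

$$\mathcal R(\hat W^{(m)})=\Phi\!\left(\min\left\{1,\frac{\log m}{\log n}\right\}\right)+o(1)$$

*simultaneously for all $m\ge1$.*

The limiting curve decreases from $1$ to $\phi_\nu$. For $N=\lceil\alpha d^2\rceil$, the normalized test variance $V_N/(d\Delta_{\mathcal O}^2)$ of Ref. [1] is therefore at most $\alpha+o(1)$, also at $m=n$.

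*One level at a time —* At any training size, the weights on low levels are strongly overdetermined, while outcomes on high levels are rarely repeated. At most one level lies between these regimes. Records seldom contain two of its outcomes, so fitting errors on that level spread only through small clusters.

### B. The number of outcomes required

Let $n_*(d)$ be the least number of outcomes of a POVM with $\phi\le1-\beta$ for which $\sup_m\mathcal R(\hat W^{(m)})\le2$ with probability at least $1/2$.

**Corollary 1.** *Fix $\alpha>0$ and $0<\beta<\alpha/(1+\alpha)$. For Haar states, $N=\lceil\alpha d^2\rceil$, and all sufficiently large prime powers $d$,*

$$c_{\alpha,\beta}\,d^{1/5}\le\log n_*(d)\le C_\alpha\,d^{64}.$$

*Proof.* The lower bound follows from Theorem B1 with $\delta=1/4$. For the upper bound, apply Theorem C1 to a complete set of mutually unbiased bases, which is a 2-design with $B=d(d+1)$ [13]. If $y_b$ is the label of the $b$th basis vector, then $\sum_bp_b(\rho)y_b=y/(d+1)$. The normal equations give

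$$W_b^*=\frac{(d+1)\,y_b}{(d+1)^2+N-1},\qquad 1-\phi_\nu=\frac{N}{(d+1)^2+N-1}\longrightarrow\frac{\alpha}{1+\alpha}.$$

The tagged POVM has $\phi\le\Phi(1-N^{-2})=\phi_\nu+o(1)$. ∎

## V. Conclusions and perspectives

For $q$ input qubits, $2q$ output bits per shot suffice for informational completeness. In the setting studied here, an informative measurement without an interpolation peak requires $2^{\Theta(q)}$ output bits.

*Estimator and measurement design —* The peak can be removed without changing the estimator, but the construction is impractical. It depends on $N$ and needs exponentially many training states to become accurate. For measurements of realistic size, Theorem 1 shows that a linear readout must give up exact interpolation to avoid the peak.

*Open questions —* The exponents $1/5$ and $64$ are far apart, and neither has been optimized. We do not know whether the height $d$ in Theorem 1 can be raised to $d^2$. The lower bound also uses Haar-random training states, so it leaves open what can be gained by designing the states together with the measurement.

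---

# Supplemental Material

## A. Conventions and standard estimates

The letters $c,C$ denote positive absolute constants. Besides scalar Chernoff bounds, we use the following facts.

**(A1) Concentration on the sphere** [14]. If $f$ is $K$-Lipschitz in a Haar unit vector of $\mathbb C^d$, then $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-cdt^2/K^2}$. For $f\ge0$, the mean may be replaced by $(\mathbb Ef^2)^{1/2}$.

**(A2) Linear functions of a state.** For a linear map $\mathcal L$ into a Euclidean space and $t\ge2$,

$$\mathbb P\big(\|\mathcal L\rho\|>Ct\,(\mathbb E\|\mathcal L\rho\|^2)^{1/2}\big)\le e^{-t}.$$

To see this, write $\rho=gg^\dagger/\|g\|^2$ with $g$ Gaussian. Hypercontractivity [15] bounds the $L^t$ norm of $\mathcal L(gg^\dagger)$ by $t-1$ times its $L^2$ norm. Since $\|g\|$ is independent of $\rho$, the same holds for $\mathcal L\rho$. Now apply Markov's inequality.

**(A3) Signed sums.** Let $S=\sum_{j=1}^J\pm u_j$ have independent fair signs, and put $v=\sum_j\|u_j\|^2$. Then $\mathbb E\|S\|^4\le3v^2$ by expansion, and $\mathbb P(\|S\|^2>2tv)\le2e^{-t}$ [16]. If all $\|u_j\|\ge r$, Kleitman's theorem [17] shows that $S$ lies in any given set of diameter less than $2r$ with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le(1+J)^{-1/2}$.

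**(A4) Random bases.** Consider weighted least squares with a matrix $A$ of full column rank and row weights $\omega_i>0$. Draw a row basis $\mathcal I$ with probability proportional to $\det(A_{\mathcal I})^2\prod_{i\in\mathcal I}\omega_i$. The least-squares solution is the mean of the exact solution on $\mathcal I$ [18]. This law is determinantal [19], so

$$\mathbb P(S\subseteq\mathcal I)\le\prod_{i\in S}h_i,\qquad h_i=\omega_iA_i\Big(\sum_j\omega_jA_j^TA_j\Big)^{-1}A_i^T\le1.$$

**(A5) Matrix Bernstein** [20]. Independent centered symmetric $D\times D$ matrices with $\|X_i\|\le K$ and $\|\sum_i\mathbb EX_i^2\|\le v$ satisfy $\mathbb P(\|\sum_iX_i\|\ge t)\le2D\exp[-t^2/(2v+2Kt/3)]$.

## B. Proof of the lower bound

Define

$$s=\sum_a\min\{1,N\bar p_a\},\qquad\Gamma=\frac{ds}{N+d},\qquad L=\log[(n+2)(N+1)].$$

Let $\tau\le n+1$ be the first time at which $x_1,\dots,x_\tau$ are linearly dependent.

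**Theorem B1.** *For every $\delta\in(0,1)$ there is $C_\delta$ such that the following holds for all $d,N\ge2$, every POVM, and every interpolating rule, with Haar states as in Section II. If $\Gamma\ge C_\delta L^5$, then*

$$\mathbb P\left(\mathcal R(W^{(\tau-1)})\ge\frac{\Gamma}{C_\delta L^5}\right)\ge1-\delta.$$

*Moreover, $s\ge(1-\phi)(d^2-1)/2$ always holds.*

Since $\Gamma\le\min\{d,s\}$ and $s\le\min\{n,N\}$, the hypothesis makes each of $d,s,n,N$ at least $C_\delta L^5$. In particular $L$ is large. We use these facts in Lemmas B2–B5. In the setting of Theorem 1, $\Gamma$ has order $d$ and $L=O(\log n)$.

### 1. Informative measurements have many occupied outcomes

**Lemma B1.** $(1-\phi)(d^2-1)\le2s$.

*Proof.* Write $Np(\rho)=N\bar p+\sqrt{d^2-1}\,Ky$ and $\Theta=N\operatorname{diag}\bar p$. Since $\mathbb Eyy^T=I/(d^2-1)$,

$$\mathbb Exy^T=K/\sqrt{d^2-1},\qquad\mathbb Exx^T\succeq\tfrac12(\Theta+KK^T).$$

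Put $G=\Theta^{-1/2}KK^T\Theta^{-1/2}$. Then

$$(1-\phi)(d^2-1)=\operatorname{Tr}[K^T(\mathbb Exx^T)^{-1}K]\le2\operatorname{Tr}[G(I+G)^{-1}]\le2\sum_a\frac{G_{aa}}{1+G_{aa}}.$$

The Haar moment bound $\mathbb Ep_a^2\le2\bar p_a^2$ gives $G_{aa}\le N\bar p_a$. ∎

### 2. The first dependency and its labels

Let $\lambda$ be the unit vector, unique up to sign, with $\sum_{i\le\tau}\lambda_ix_i=0$. Let $k$ be the size of its support, and put $\Delta=\sum_i\lambda_iy_i$. Since $W^{(\tau-1)}$ fits the earlier records,

$$y_\tau-W^{(\tau-1)}x_\tau=\Delta/\lambda_\tau.\tag{B1}$$

**Lemma B2.** $\mathbb P(k\le s/(32L))\le Ce^{-L}$ *and* $\mathbb P(\lambda_\tau^2\ge1/(\delta k))\le\delta$.

*Proof. Individual records are unlikely —* Put $s(\rho)=\sum_a\min\{1,Np_a(\rho)\}$. For $\xi=p_a/\bar p_a$, we have $\mathbb E\min\{1,\xi\}\ge\mathbb E(\xi-\xi^2/4)\ge1/2$. Hence $\mathbb Es(\rho)\ge s/2$.

For $\rho=\psi\psi^\dagger$, the function $\sqrt{s(\rho)}$ is the norm of the vector with entries $\min\{1,\sqrt N\|\mu_a^{1/2}\psi\|\}$. It is thus $\sqrt N$-Lipschitz. By (A1), the first $n+1$ states all have $s(\rho)\ge s/8$, except with probability $C(n+1)e^{-cds/N}\le e^{-L}$.

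Every atom of a Poisson variable of mean $\theta$ has mass at most $e^{-\min\{1,\theta\}}$. A multinomial record is a vector of independent Poisson variables conditioned on an event of probability at least $1/(e\sqrt N)$. Given a state with $s(\rho)\ge s/8$, each record therefore has probability at most $e\sqrt Ne^{-s/8}$.

*Short relations —* Let $k_0=\lfloor s/(32L)\rfloor$. If $k\le k_0$, some record lies in the span of fewer than $k_0$ others. There are at most $(n+2)^{k_0}$ choices of indices. Each such span contains at most $(N+1)^{k_0}$ records, because at most $k_0$ coordinates determine its elements. The total probability is at most $e^{k_0L}\,e\sqrt Ne^{-s/8}\le e^{-L}$.

*The last coefficient —* Let $E_m$ be the event that $x_1,\dots,x_m$ have exactly one relation up to scale, and define $\lambda,k$ on $E_m$ as above. Then $\{\tau=m\}=E_m\cap\{\lambda_m\ne0\}$. At most $\delta k$ coefficients have square at least $1/(\delta k)$. By exchangeability,

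$$\mathbb P\big(E_m,\ \lambda_m^2\ge1/(\delta k)\big)\le\frac\delta m\,\mathbb E[k\mathbf 1_{E_m}]=\delta\,\mathbb P(\tau=m).$$

Sum over $m$. ∎

**Lemma B3.** *Let $\sigma^2=(d-1)/[2e^2(N+d)]$ and $\delta\le1/2$. Then $\mathbb P(\|\Delta\|\le\delta\sigma/8)\le C\sqrt\delta+e^{-L}$.*

*Proof. Posterior uncertainty —* Condition on all shots of the first $n+1$ states. This fixes $\lambda$ and leaves the states independent. Each likelihood has the form $\operatorname{Tr}(E\rho^{\otimes N})$ with $E\succeq0$.

The projector onto the symmetric subspace dominates $\rho^{\otimes N}$ and equals $\binom{N+d-1}{d-1}\mathbb E\rho^{\otimes N}$. Hence each posterior density, relative to Haar measure, is at most

$$\binom{N+d-1}{d-1}\le\left(\frac{e(N+d)}{d-1}\right)^{d-1}.$$

The states whose labels lie in a ball of radius $\sigma$ have infidelity at most $2\sigma^2$ with any one of them. Their Haar measure is at most $(2\sigma^2)^{d-1}$. Every such ball thus has posterior mass at most $e^{1-d}$. If some $|\lambda_i|\ge\delta$, conditioning on the other labels proves the claim.

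*Small coefficients —* Otherwise, partition the indices into $J\ge1/(3\delta^2)$ blocks, each with $\sum\lambda_i^2\ge\delta^2$. With independent posterior copies $y_i'$ and fair signs,

$$\mathbb P(\|\Delta\|\le\delta\sigma/8)^2\le\mathbb P\Big(\Big\|\sum_i\pm\lambda_i(y_i-y_i')\Big\|\le\delta\sigma/4\Big).$$

Except with probability $(n+1)e^{1-d}\le e^{-2L}$, all $\|y_i-y_i'\|$ exceed $\sigma$. Condition on such labels. By the fourth-moment bound in (A3) and the Paley–Zygmund inequality, each block sum independently has norm at least $\delta\sigma/2$ with probability at least $3/16$.

Let $J'$ count these blocks. Kleitman's theorem, applied to their overall signs, bounds the remaining probability by $\mathbb E(1+J')^{-1/2}\le C\delta$. ∎

### 3. From the completing record to the test error

Let $\mathcal S_m=\operatorname{span}(x_1,\dots,x_m)$. For a fresh record $x$, let $x^-$ count its first $N-1$ shots. Define the past-measurable quantity

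$$\pi_m=\max_u\mathbb P(x^-\in\mathcal S_m+u\mid\mathcal S_m).$$

**Lemma B4.** $\mathbb E\sum_{m<\tau}\pi_m\le CL^2$.

*Proof. A likely translate gives a likely subspace —* Let $r=\lceil4L\rceil$. Suppose $\mathcal S$ is a subspace and $\pi=\mathbb P(x^-\in\mathcal S+u)\ge e^{-2L}$. We claim that some subspace $U\supseteq\mathcal S$ satisfies

$$\dim(U/\mathcal S)\le2r+1,\qquad\mathbb P(x\in U)\ge\pi/4.\tag{B2}$$

For a set $T$ of at most $2r$ outcomes, put $U_T=\mathcal S+\operatorname{span}\{e_a:a\in T\}$ and $O_T=\{a:e_a\notin U_T\}$. Call $\rho$ typical if, for every such $T$, the probability of $O_T$ under $p(\rho)$ is within $1/8$ of $\bar p(O_T)$. By (A1), atypical states have probability at most $C(n+1)^{2r}e^{-cd}\le e^{-3L}$.

Suppose that $\bar p(O_T)\ge1/4$ for every $T$, and fix a typical state. Generate $x^-$ by drawing $N-1$ pairs of shots $(a,a')$ and choosing one shot from each pair with a fair coin.

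While the differences $e_a-e_{a'}$ have rank less than $r$ modulo $\mathcal S$, the next pair raises the rank with probability at least $1/8$. To see this, let $T$ contain the earlier rank-raising pairs and the first shot of the new pair. The rank therefore reaches $r$, except with probability $e^{-cN}$. The $2^r$ coin choices for $r$ independent differences put $x^-$ in distinct translates of $\mathcal S$. This gives

$$\pi\le e^{-3L}+e^{-cN}+2^{-r}<e^{-2L},$$

a contradiction.

So some $T$ has $\bar p(O_T)<1/4$. For a typical state, the last shot lies in $U_T$ with probability at least $5/8$. Taking $U=U_T+\mathbb Ru$ gives $\mathbb P(x\in U)\ge\frac58(\pi-e^{-3L})\ge\pi/4$, which proves (B2).

*Waiting times —* Consider the first $m<\tau$ with $\pi_m\in(2^{-j},2^{1-j}]$ and $\pi_m\ge e^{-2L}$, if there is one. A dependency has occurred once $2r+2$ later records fall in the subspace of (B2). The expected remaining time is at most $4(2r+2)2^j$. Values of $\pi_m$ in this range therefore contribute at most $8(2r+2)$ to the expectation.

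There are $O(L)$ such ranges. Values below $e^{-2L}$ contribute at most one in total. ∎

**Lemma B5.** *For every $T>0$,*

$$\mathbb P\big(Q(W^{(\tau-1)})\le T,\ \|W^{(\tau-1)}x_\tau\|^2>CL^4T/\delta\big)\le\delta+Ce^{-L}.$$

*Proof. A bound for one fresh record —* Fix $W$ and put $H=\sum_t\|W_{a_t}\|^2$. By (A2) and Eq. (1), except with probability $Ce^{-2L}$,

$$p_a(\rho)\le CL\bar p_a\ \text{ for all }a,\qquad\|NWp(\rho)\|^2\le CL^2Q(W).\tag{B3}$$

Given $\rho$, put $v=\mathbb E[H\mid\rho]$ and draw an independent copy $(x',H')$. With probability at least $1/2$, both $\|Wx'-NWp(\rho)\|^2$ and $H'$ are at most $4v$. The differences $W_{a_t}-W_{a_t'}$ are symmetric, so (A3) gives

$$\mathbb P\big(\|Wx-Wx'\|^2>8L(H+H')\big)\le2e^{-2L}.$$

Consequently $\|Wx-NWp(\rho)\|^2\le CL(H+v)$, except with probability $4e^{-2L}$. Under (B3) we have $v\le CLQ(W)$, and hence

$$\|Wx\|^2\le CL^2Q(W)+CLH.\tag{B4}$$

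By a union bound, (B3) and (B4) hold for all pairs $(W^{(m)},x_{m+1})$ with $m\le n$, except with probability $Ce^{-L}$.

*Rare outcomes in the completing record —* Condition on the first $m$ training pairs, and take $W=W^{(m)}$. Symmetry among the shots gives

$$\begin{aligned}\mathbb E[H;\ x\in\mathcal S_m,\ \text{(B3)}]&=N\sum_a\|W_a\|^2\,\mathbb E[p_a(\rho);\ x^-\in\mathcal S_m-e_a,\ \text{(B3)}]\\&\le CL\,Q(W)\,\pi_m.\end{aligned}$$

Sum over those $m<\tau$ with $Q(W^{(m)})\le T$, and apply Lemma B4. The value of $H$ at the completing record, restricted to these events, has expectation at most $CL^3T$. Markov's inequality and (B4) finish the proof. ∎

*Proof of Theorem B1.* Take $\delta$ small and $C_\delta$ large. Equation (B1) and Lemmas B2 and B3 show that, except with probability $C\sqrt\delta$,

$$\|y_\tau-W^{(\tau-1)}x_\tau\|^2\ge\delta^3k\sigma^2/64\ge c\,\delta^3\Gamma/L.$$

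Since $\|y_\tau\|=1$, the same bound holds for $\|W^{(\tau-1)}x_\tau\|^2$ with a smaller constant.

Apply Lemma B5 with $T=c'\delta^4\Gamma/L^5$, where $c'$ is small. Except with probability $C\sqrt\delta$, we get $Q(W^{(\tau-1)})>T\ge4$, and so $\mathcal R(W^{(\tau-1)})\ge T/4$. Renaming $\delta$ proves the first assertion. The second is Lemma B1. ∎

## C. Learning curve of the tagged measurement

**Theorem C1.** *Let $N\to\infty$ with $2\le d\le N$, and let $\nu$ be any balanced POVM with $B\le N^2$ outcomes. For the POVM (2), with Haar states as in Section II,*

$$\sup_{m\ge1}\left|\mathcal R(\hat W^{(m)})-\Phi\big(\min\{1,\log m/\log n\}\big)\right|\xrightarrow{\mathbb P}0.$$

We first treat the well-determined weights. We then show that all other weights contribute $o(1)$ to the prediction. Records are rows and outcomes are columns of the count matrix. All inequalities are for large $N$.

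### 1. Levels and types of records

Put $n_\ell=BR^{\ell+2}$ and $p_\ell=\epsilon/n_\ell$. Outcomes on level $\ell$ have $\bar p_a\in[p_\ell/2,2p_\ell]$. Every outcome satisfies $p_a(\rho)\le N\bar p_a$. The levels of the shots are independent of each other and of the state.

*Small training sets —* Except with probability $2N^3/R$, no outcome other than $0$ occurs twice in the first $R$ records. Let $m\le R$.

If some record is entirely erased, then $N\hat W_0$ is the mean label of such records. Otherwise $\hat W_0$ minimizes $\|W_0\|^2+\sum_i\|y_i-x_{i0}W_0\|^2/(N-x_{i0})$. In both cases $\|\hat W_0\|\le1$, and the other weights have total squared norm at most $R(N+1)^2$.

Since $\mathbb Ex_0^2\le2/N$ and $p_1\le R^{-3}$, we get $Q=o(1)$ and $\mathcal R=1+o(1)$. This proves the theorem for $m\le R$.

*Blocks of training sizes —* Divide the remaining sizes into blocks $m_0<m\le m_1=2m_0$, with $m_0\in\{R,2R,4R,\dots\}$. The *active* level of a block is the least $\ell$ with $m_1\le n_\ell R^{1/4}$. Earlier levels and outcome $0$ are *low*, and later levels are *upper*. If there is no active level, all outcomes are low. Only $O(\log n)$ blocks have an active level.

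Let $F\ge N^{-2}$ be the total probability of the low outcomes, and let $p_{\min}$ be their smallest mean probability. The definitions give

$$F=\min\{1,\log m/\log n\}+o(1),\qquad m_0p_{\min}\ge R^{1/5}.\tag{C1}$$

When there is an active level, we also have

$$p_{\min}\ge Rp_\ell/2,\qquad g:=m_1p_\ell\le R^{1/4}.\tag{C2}$$

*Types of columns and rows —* We classify these using all $m_1$ records.

- An upper column is *private* if exactly one row hits it, and *shared* if several do. Active and shared columns are called *tied*.
- A row is *defective* if it hits a shared column.
- A nondefective row is a *single* if it has exactly one active shot, and a *link* if it has at least two.
- The *class* $\chi$ of a nondefective row is $0$ if it has no upper shot, and $1$ otherwise.

Put $q_0=F^{N-1}$ and $q_1=(1-\epsilon)^{N-1}-F^{N-1}$. Class $1$ is absent when $\ell=\Lambda$. Since $\epsilon/F\le N^{-28}$ and $F/(1-\epsilon)\le F+\epsilon$,

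$$(F+\epsilon)^{N-1}\le2q_0,\qquad1-(F+\epsilon)^{N-1}\le2q_1.\tag{C3}$$

In particular, every class that is present has $q_\chi\ge N^{-2N}$.

**Lemma C1.** *In a block with an active level, the following hold with probability at least $1-R^{-1/5}$.*

*(a) At most $m_0R^{-1/2}$ rows are defective.*

*(b) At most $N^{-25}m_0F^N$ rows have a shot that is not low but hit no private column.*

*(c) Every tied column receives at most $R^{1/3}$ shots.*

*(d) For each base outcome $b$ and each class with $gq_\chi\ge1$, the first $m_0$ rows include at least $gq_\chi R^{\ell+2}$ singles of class $\chi$ whose active shot has base outcome $b$.*

*Proof.* The expected number of defective rows is at most $2N^2m_1^2p_\ell/R\le4N^2m_0R^{-3/4}$. Markov's inequality gives (a).

A nondefective row counted in (b) has an active shot and no upper shot. This has probability $(F+\epsilon)^N-F^N\le2N^{-27}F^N$. In (c), each expected count is at most $2NR^{1/4}$, and each row contributes at most $N$. Chernoff and union bounds prove both claims.

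Before defective rows are removed, the count in (d) is binomial with mean at least $(N/4)gq_\chi R^{\ell+2}\ge R^3$. By Chernoff, it is at least half its mean. By (a), removing defective rows loses at most $m_0R^{-1/2}\le m_1\epsilon q_\chi/B=gq_\chi R^{\ell+2}$ of them. ∎

### 2. The low weights

Write $\hat W^{(m)}=W_{\rm lo}+W_{\rm hi}$, where $W_{\rm lo}$ is the restriction to low outcomes.

**Lemma C2.** *With probability tending to one, uniformly over $m>R$,*

$$\mathcal R(W_{\rm lo})=\Phi(F)+o(1),\qquad\|W_{\rm lo}\|_{\bar p}^2\le5/N.$$

*Proof. Uniform concentration —* Let $Z$ be the set of rows $i\le m$ whose shots are all low. Conditional on this event, the state is still Haar-random, and the shots follow the POVM $(\mu_a/F)_{a\text{ low}}$. Write $\mathcal R_0,Q_0$ for the corresponding costs. For readouts supported on low outcomes, Eq. (1) gives $Q\le FQ_0$.

The vector $\xi=((x_a/\sqrt{\bar p_a})_{a\text{ low}},\,y)$ has squared norm at most $2N^2/p_{\min}$. Its conditional second-moment matrix has norm at most $4N^4$. By (A5), $(mF^N)^{-1}\sum_{i\in Z}\xi_i\xi_i^T$ is within $N^{-5}$ of that matrix, except with probability

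$$2(n+d^2)\exp(-cN^{-16}mF^Np_{\min}).$$

These probabilities sum to $o(1)$. For $m\le nR$ this follows from (C1), and for larger $m$ they form a geometric series with $F=1$.

Since $\|W\|_{\bar p}^2\le Q_0(W)\le2+2\mathcal R_0(W)$, every low readout then satisfies

$$\Big|\frac1{mF^N}\sum_{i\in Z}\|y_i-Wx_i\|^2-\mathcal R_0(W)\Big|\le N^{-5}(\|W\|_{\bar p}^2+d^2)\le N^{-2}(1+\mathcal R_0(W)).\tag{C4}$$

*A comparison readout —* Let $W^\circ$ assign $W_b^*$ to each low outcome with base outcome $b$, and zero elsewhere. By Eq. (3),

$$\mathcal R(W^\circ)=\Phi(F-N^{-2}),\qquad\mathcal R_0(W^\circ)=\Phi(1-N^{-2}/F)\le1.$$

Balance gives $\|W_b^*\|^2\le2B/N$, so each squared residual of $W^\circ$ is at most $N^4$.

Adding weights on private columns removes the residual of every row that has such a column. The least-squares loss is no larger than the loss of this modified readout. Lemma C1(b) and (C4) therefore give

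$$\mathcal R_0(W_{\rm lo})\le\mathcal R_0(W^\circ)+o(1).$$

In particular $Q_0(W_{\rm lo})\le5$, which proves the norm bound.

*The test error —* If $F<1/N$, then $Q(W_{\rm lo})\le5/N$, and both $\mathcal R(W_{\rm lo})$ and $\Phi(F)$ equal $1+o(1)$.

If $F\ge1/N$, both readouts have $\mathcal R_0\le\phi_\nu+o(1)$. Every readout has $\mathcal R_0\ge\phi_\nu$, by Jensen's inequality over the erasures, levels and tags. The parallelogram identity then gives $Q_0(W_{\rm lo}-W^\circ)=o(1)$. Hence $\mathcal R(W_{\rm lo})=\mathcal R(W^\circ)+o(1)$. ∎

### 3. Random bases and small clusters

Fix a block with an active level. Given $W_{\rm lo}$, the readout $W_{\rm hi}$ is the minimum-norm least-squares fit to the residuals $r_i=y_i-W_{\rm lo}x_i$.

*Eliminating private columns —* Add a ridge penalty $\eta>0$ to this fit, and put $\kappa_i=\sum_{a\text{ private}}x_{ia}^2$. Minimizing over private weights and dividing by $\eta$ leaves

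$$\sum_{i\le m}\frac{\|r_i-\sum_{a\text{ tied}}x_{ia}W_a\|^2}{\eta+\kappa_i}+\sum_{a\text{ tied}}\|W_a\|^2.$$

This is weighted least squares with an extra unit row for each tied column. Apply (A4) and let $\eta\downarrow0$. The probabilities of the bases are bounded rational functions of $\eta$, so they converge. Thus the tied weights equal $\mathbb E_{\mathcal I}W^{\mathcal I}$, where $W^{\mathcal I}$ is the exact solution on a random basis. The law of $\mathcal I$ depends only on the shots that are not low.

Let $D_{a\chi}$ count the class-$\chi$ singles at column $a$ among the first $m_0$ rows. Row weights within one class differ by a factor of at most $N^2$. Keeping only these singles and the unit rows in the formula for $h_i$ shows that a link of class $\chi$ has $h_i\le\min\{1,N^2\sum_ax_{ia}^2/D_{a\chi}\}$, where $a$ runs over its active columns. Therefore

$$h_i\le\bar h_i:=2N^4\max_a(1+D_{a\chi})^{-1},\tag{C5}$$

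uniformly in $\eta$ and in $m$ within the block.

*Clusters —* Form a bipartite multigraph on the tied columns, all defective rows, and the links in $\mathcal I$, with one edge per shot. Its components are the *clusters*.

For a nonempty set $S$ of links and defective rows, let $G_S$ be the multigraph of these rows and the tied columns they hit. Call $S$ *admissible* if $G_S$ is connected and $S$ contains every row that shares an upper column with one of its members. Define

$$Y_j=\sum_{S\text{ admissible},\ |S|=j}\ \prod_{\text{links }i\in S}\bar h_i.$$

Let $Y_j^\circ$ be the same sum restricted to sets for which $G_S$ is not a tree. A double edge counts as a cycle. By (A4), $Y_j$ bounds the $\mathcal I$-expected number of clusters with $j$ rows, and $Y_j^\circ$ does so for those containing a cycle.

**Lemma C3.** *Let $\mathcal G$ be the event in Lemma C1(d). For all $j\ge1$,*

$$\mathbb E[Y_j\mathbf 1_{\mathcal G}]\le2p_\ell^{-1}N^{-8j},\qquad\mathbb E[Y_j^\circ\mathbf 1_{\mathcal G}]\le4\epsilon^{-1}N^2j^2N^{-8j}.$$

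*Proof. Averaging over singles —* Bound each maximum in (C5) by a sum, which designates one active shot of each link. Let $t_{a\chi}$ count the designated shots of class $\chi$ at column $a$.

Condition on everything except the tags of the singles' active shots. This fixes $\mathcal G$ and the admissible sets. The $D_{a\chi}$ then form independent multinomial vectors, one for each base outcome and class.

For a multinomial vector with $M$ trials and equal cell probabilities $p$, shifting the summation indices gives

$$\mathbb E\prod_a\frac{D_a!}{(D_a+t_a)!}\le(Mp)^{-\sum_at_a}.$$

Also $(1+D)^{-t}\le t!\,D!/(D+t)!$. On $\mathcal G$, the conditional expectation therefore satisfies

$$\mathbb E\prod_{a,\chi}(1+D_{a\chi})^{-t_{a\chi}}\le\prod_{a,\chi}t_{a\chi}!\,(gq_\chi)^{-t_{a\chi}}.\tag{C6}$$

For a class with $gq_\chi<1$, we simply bound its factors on the left by one.

*Encoding by trees —* Take a spanning forest of the upper edges of $G_S$ and add the designated edges. This is still a forest, because links have no upper edges in $G_S$. Extend it to a spanning tree, rooted at a row. Redirect every omitted active edge to a new leaf, called a *ghost*.

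A *pattern* is a rooted plane tree obtained in this way, with the following marks:

- each row is defective, a link of class $0$, or a link of class $1$;
- each column is active, upper, or a ghost;
- each edge carries its shot number and whether it is designated.

There are at most $4^E3^{E+1}(2N)^E\le(72N)^E$ patterns with $E$ edges. A *labelling* assigns row indices and outcomes to the vertices. A labelled pattern determines $S$ and the designated shots.

Designated edges belong to the spanning tree, so

$$\prod_{a,\chi}t_{a\chi}!\le2^E\prod_a(\deg a-1)!,$$

where degrees are taken in that tree. Reordering the children of its columns produces $\prod_a(\deg a-1)!$ distinct labelled patterns. Summing over labelled patterns thus absorbs the factorials in (C6), at a cost of $2^E$.

*The weight of a pattern —* Suppose a pattern has $j$ rows, of which $j'$ are defective. Suppose it has $u$ active or ghost columns, $u'$ upper columns, and $E'$ upper edges. Then

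$$E=j+u+u'-1,\qquad E'-u'\ge j'/2,\qquad j\le E\le\min\{Nj,\ 2u+Nj'\}.\tag{C7}$$

The second relation holds because each component of the upper forest has at least two rows. For the last, a link with $v\ge2$ edges has at least $v-1\ge v/2$ children, all active or ghost.

Given the state, a specified shot equals $a$ with probability at most $N\bar p_a$. If a link has $v$ specified shots, (C3) bounds the probability that its other shots give class $\chi$ by $2q_\chi N^{2v}$. This cancels the factor $1/q_\chi$ from (C6). We drop all other conditions on the rows, so their probabilities multiply.

There are at most $m_1^j$ choices of row indices and $n_\ell^u$ choices of active or ghost labels. Summing over the label of an upper column of degree $t$ gives at most $N^t(2p_\ell/R)^{t-1}$. Each link contributes a further factor $4N^{4+2v}/g\le(2N^4)^v/g$. The total weight of a pattern is therefore at most

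$$\begin{aligned}(4N^5)^E\,m_1^j\,n_\ell^u\,p_\ell^{E-u'}R^{-(E'-u')}g^{-(j-j')}&=(4N^5)^Ep_\ell^{-1}\epsilon^ug^{j'}R^{-(E'-u')}\\&\le(4N^5)^Ep_\ell^{-1}\epsilon^uR^{-j'/4}\\&\le(4N^5)^Ep_\ell^{-1}N^{-15E},\end{aligned}$$

using (C2) and (C7). Multiplying by $2^E(72N)^E$ gives at most $p_\ell^{-1}N^{-8E}$. Summing over $E\ge j$ proves the first bound.

*Cycles —* If $G_S$ is not a tree, there are two possibilities. Either a ghost has the same label as a column of the spanning tree, or a further shot of a defective row hits an upper column of that tree. Each case has at most $(Nj)^2$ choices.

The first case removes a free label, which gives a factor $1/n_\ell$. The second gives a factor $2Np_\ell/R\le1/n_\ell$. Multiplying the first bound by $2N^2j^2/n_\ell$ proves the second. ∎

By Markov's inequality, Lemma C1, and $\log n\le N^{32}$, the following hold in all blocks with an active level, with probability tending to one:

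$$X:=\sum_{j\ge1}N^{6j}Y_j^\circ+\sum_{j>\log n}N^{6j}Y_j\le R^{1/4},\qquad p_\ell\sum_{j>N}N^{6j}Y_j\le N^{-N}.\tag{C8}$$

Indeed, on $\mathcal G$ the two expectations are at most $N^{32}$ and $N^{-2N}$. For the first we use $p_\ell^{-1}\le n^2$.

### 4. The remaining weights

**Lemma C4.** *With probability tending to one, $\sup_{m>R}Q(W_{\rm hi})=o(1)$.*

*Proof.* If there is no active level, then $W_{\rm hi}=0$. Otherwise we work on the events of Lemmas C1 and C2 and Eq. (C8).

*Solving within a cluster —* The basis matrix is invertible, so it splits into square blocks, one for each cluster. Singles and unit rows attach to a cluster as leaves. A cluster with $j\ge1$ rows has $k\le Nj$ columns, and one with no rows has $k=1$.

If the cluster is a tree, all minors of its block lie in $\{0,\pm1\}$, because a forest has at most one perfect matching. Cramer's rule gives

$$\sum_a\|W_a^{\mathcal I}\|^2\le k^2\sum_i\|r_i\|^2,$$

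with sums over the columns and data rows of the block.

For any cluster, the determinant is a nonzero integer, and Hadamard's inequality bounds the cofactors by $N^j$. For $j\ge1$ this gives

$$\sum_a\|W_a^{\mathcal I}\|^2\le k^3N^{2j}\max_i\|r_i\|^2\le N^{6j}\max_i\|r_i\|^2.$$

Use the first estimate for trees with $j\le\log n$, and the second for all other clusters. Let $\zeta_i$ be the $\mathcal I$-expectation of $k^2$ on the event that row $i$ belongs to a block of the first kind. Jensen's inequality yields

$$\sum_{a\text{ tied}}\|\hat W_a\|^2\le\sum_i\zeta_i\|r_i\|^2+X\max_i\|r_i\|^2.\tag{C9}$$

Here $\zeta_i\le(N\log n)^2$, and $\sum_i\zeta_i$ is at most the expected sum of $k^3$ over the clusters. There are at most $2n_\ell$ tied columns, by Lemma C1(a). Clusters with $j\le N$ therefore contribute at most $2N^4n_\ell$. Larger clusters are controlled by (C8). Hence $p_\ell\sum_i\zeta_i\le3N^{-26}$.

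*Private weights —* The private weights of row $i$ have total squared norm at most $\|r_i-\sum_{a\text{ tied}}x_{ia}\hat W_a\|^2$. By Lemma C1(c), the sum over rows is at most

$$2\sum_i\|r_i\|^2+2NR^{1/3}\sum_{a\text{ tied}}\|\hat W_a\|^2.$$

Private columns have $\bar p_a\le2p_\ell/R$, and unseen columns have zero weight. With $z_i=3p_\ell\zeta_i+4p_\ell/R$, Eq. (C9) gives

$$\|W_{\rm hi}\|_{\bar p}^2\le\sum_iz_i\|r_i\|^2+3p_\ell X\max_i\|r_i\|^2.\tag{C10}$$

The coefficients satisfy $\sum_iz_i\le10N^{-26}$ and $z_{\max}\le4p_\ell(N\log n)^2$.

*The residuals —* Condition on the states and on all shots that are not low, including their positions. This fixes the $z_i$. The low shots are independent, and each equals $a$ with probability at most $N^3\bar p_a$. A Chernoff bound gives

$$\sum_iz_ix_{ia}\le2N^4\bar p_a\sum_iz_i+4z_{\max}\log n,$$

except with probability $n^{-4}$. A union bound covers every low $a$ and every $m\le nR$.

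By Cauchy–Schwarz, $\|r_i\|^2\le2+2N\sum_{a\text{ low}}x_{ia}\|\hat W_a\|^2$. Lemma C2 now implies

$$\sum_iz_i\|r_i\|^2\le CN^4\sum_iz_i+\frac{Cz_{\max}\log n}{p_{\min}},\qquad\max_i\|r_i\|^2\le\frac{12N}{p_{\min}}.$$

Insert these bounds in (C10), and use $p_\ell/p_{\min}\le2/R$ and $X\le R^{1/4}$. This gives $\|W_{\rm hi}\|_{\bar p}^2=O(N^{-22})$. By Eq. (1), $Q(W_{\rm hi})=O(N^{-20})$. ∎

*Proof of Theorem C1.* The range $m\le R$ was treated in Section C1. For $m>R$, the triangle inequality gives

$$\Big|\sqrt{\mathcal R(\hat W^{(m)})}-\sqrt{\mathcal R(W_{\rm lo})}\Big|\le\sqrt{Q(W_{\rm hi})}.$$

Lemmas C2 and C4, together with (C1), complete the proof. ∎

## References

[1] G. Lo Monaco, S. Lorenzo, A. Ferraro, M. Paternostro, G. M. Palma, and L. Innocenti, *Triple descent in quantum linear regression*, arXiv:2611.00272.

[2] D. Holzmüller, *On the universality of the double descent peak in ridgeless regression*, ICLR (2021), arXiv:2010.01851.

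[3] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, Ann. Statist. **50** (2022).

[4] V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai, *Harmless interpolation of noisy data in regression*, arXiv:1903.09139.

[5] S. Meyer, A. E. Yilmaz, A. Lucchi, F. Tacchino, and F. Scala, *Shaping double descent in quantum extreme learning through model design*, arXiv:2610.06581.

[6] K. H. Huang, H. Ye, S. Laha, and M. Austern, *The zero pattern of a design matrix drives multiple descent in over-parameterized regression*, arXiv:2607.24041.

[7] J. Sous and M. Winer, *Asymmetric scaling laws from sparse features*, arXiv:2605.23591.

[8] P. Nakkiran, P. Venkat, S. Kakade, and T. Ma, *Optimal regularization can mitigate double descent*, arXiv:2003.01897.

[9] B. S. Ruben and C. Pehlevan, *Learning curves for noisy heterogeneous feature-subsampled ridge ensembles*, arXiv:2307.03176.

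[10] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, *Benign overfitting in linear regression*, Proc. Natl. Acad. Sci. USA **117** (2020).

[11] M. Luby, *LT codes*, FOCS (2002).

[12] D. Bruß and C. Macchiavello, *Optimal state estimation for d-dimensional quantum systems*, Phys. Lett. A **253** (1999).

[13] W. K. Wootters and B. D. Fields, *Optimal state-determination by mutually unbiased measurements*, Ann. Phys. **191** (1989); A. Klappenecker and M. Rötteler, *Mutually unbiased bases are complex projective 2-designs*, ISIT (2005).

[14] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[15] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[16] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab. **22** (1994).

[17] D. J. Kleitman, *On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors*, Adv. Math. **5** (1970).

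[18] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl. **139** (1990).

[19] R. Lyons, *Determinantal probability measures*, Publ. Math. IHÉS **98** (2003).

[20] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (2012).
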